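# The Approximation Threshold of Relaxed Projection Robust Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection robust Wasserstein barycenter (PRWB) of Huang, Ma and Lai uses one $k$-dimensional subspace for each input measure. For ease of computation, they replace it by a relaxed model (RPRWB) with one common subspace. This paper asks whether the relaxed model is in fact easier to solve globally. We study many measures in high dimension, each with a bounded number of atoms. In this regime the fixed-support PRWB can be solved in polynomial time, whereas its relaxation is NP-hard for every $k\ge2$, already with two atoms. We then determine how well the relaxation can be approximated. We give an algorithm with ratio $k/(2k-1)$, and prove under the Small-Set Expansion Hypothesis that no larger ratio is possible for all bounded support sizes. The same algorithm is optimal for the free-support RPRWB of uniform $n$-point measures when $k=1$ or $n$ is large. There the threshold is the smallest normalized Wasserstein variance of a Gaussian point cloud, which equals $1-2/\pi$ for $n=2$ and $k=1$.

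***Keywords—*** Wasserstein Barycenter, Projection Robust Optimal Transport, Hardness of Approximation

## 1 Introduction

The Wasserstein barycenter [1] is a standard way to average probability measures, but it is NP-hard to compute in high dimension [3]. One remedy is to compare measures only through their most discriminating $k$-dimensional projection [18]. Huang, Ma and Lai [12] applied this idea to barycenters and obtained the PRWB model, an inf-sup-inf problem with $m$ Stiefel manifold constraints, one for each input measure. Regarding it as intractable, they passed to the RPRWB model, in which all measures share one subspace. They gave two algorithms that reach an $\epsilon$-stationary point of the RPRWB.

A stationary point need not have a good objective value, so these results leave open what the relaxation gains for global optimization. Sharing the subspace removes variables, but it also couples $m$ subproblems that were separate. The effect of this coupling is clearest when the number of atoms $n$ is small, because then each individual distance is easy to compute. This is also the shape of the text data in [12], which have $n=16$ atoms, dimension $d=300$, $k\le3$, and up to 2225 measures. We therefore fix $n$ and $k$ and let $m$ and $d$ grow.

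**Related work:** The Riemannian methods for the projection robust distance [17, 13, 15] and for the RPRWB [12] guarantee stationarity. Wang, Boedihardjo and Xie [23] proved NP-hardness of the max-min problem behind the max-sliced distance, on instances with a growing number of atoms. Izzo, Silwal and Zhou [14] studied barycenters under random projections. We know of no earlier approximation ratio for the RPRWB, and of no hardness result for it with boundedly many atoms. Sharp thresholds for other subspace problems appear in [7, 19].

Several of our tools have earlier sources. Enumerating a few directions of unfavorable curvature and solving convex programs in the others goes back to Vavasis [22]; see also [4]. That most projections of high-dimensional data are nearly Gaussian mixtures is classical [8]. Barak et al. [5] connected small-set expansion with sparse vectors in a subspace, and Hopkins and Li [11] added an averaging step that produces sub-Gaussian moments. Our Lemma E.1 adapts their approach. See [6] for recent work on the related $L_1\to L_2$ distortion problem.

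**Contributions:** We prove the following.

(i) With bounded supports, the relaxation makes the problem harder. The fixed-support PRWB can be solved with a number of operations linear in $md$. The fixed-support RPRWB is NP-hard for $n=2$ and every $k\ge2$.

(ii) We give a $k/(2k-1)$-approximation for the fixed-support RPRWB. For $k=1$ it solves the problem globally. Under the Small-Set Expansion Hypothesis, the constant is optimal for every $k$.

(iii) For the free-support RPRWB of uniform measures, we identify the threshold under the same hypothesis. This covers all $n$ when $k=1$, and all sufficiently large $n$ for every $k$.

## 2 Projection Robust Barycenters and Approximation

In this section we recall the models and fix the notion of efficiency. We write $\mathcal W$ for the 2-Wasserstein distance, $\Delta^n$ for the probability simplex, and $\mathrm{St}(d,k)=\{U\in\mathbb R^{d\times k}:U^\top U=I\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The projection robust distance is
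$$\mathcal P_k(\mu,\nu)=\max_{U\in \mathrm{St}(d,k)}\mathcal W(U^\top_\#\mu,U^\top_\#\nu).$$

The input consists of measures $\mu^l=\sum_{i=1}^n p^l_i\delta_{x^l_i}$, $l\in[m]$, and weights $\omega\in\Delta^m$. In the fixed-support models it also contains $Y=\{y_1,\dots,y_n\}$, and we put $\nu_q=\sum_jq_j\delta_{y_j}$. All data are rational, and points may repeat. Let $\bar c$ be the squared diameter of the set of all input points. The fixed-support PRWB is
$$\min_{q\in\Delta^n}\ \sum_{l=1}^m\omega^l\,\mathcal P_k^2(\mu^l,\nu_q).\tag{2.1}$$
The RPRWB is $R=\max_{U\in\mathrm{St}(d,k)}F(U)$, where
$$F(U)=\min_{q\in\Delta^n}\sum_{l}\omega^l\,\mathcal W^2(U^\top_\#\mu^l,U^\top_\#\nu_q)\qquad\text{(fixed support)},\tag{2.2}$$
$$F(U)=\min_{\nu\in\mathscr P_2(\mathbb R^k)}\sum_{l}\omega^l\,\mathcal W^2(U^\top_\#\mu^l,\nu)\qquad\text{(free support)}.\tag{2.3}$$
We use these formulas for all $U\in\mathbb R^{d\times k}$. Both can be evaluated in polynomial time for fixed $k$. The first is a linear program, and the second is a barycenter problem in fixed dimension [2, Theorem 1.2].

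In both cases
$$F(U)=\min_{V\in\mathcal V}\operatorname{tr}(U^\top VU)\tag{2.4}$$
for a compact set $\mathcal V$ of positive semidefinite matrices with trace at most $\bar c$. For (2.2) these are the matrices $\sum_l\omega^l\sum_{i,j}\pi^l_{ij}(x^l_i-y_j)(x^l_i-y_j)^\top$, where the $\pi^l$ are plans from the $\mu^l$ to a common $\nu_q$. For (2.3), the multimarginal formulation [1] gives the matrices $M-\mathbb E\bar X\bar X^\top$. Here $\bar X=\sum_l\omega^lX^l$, the tuple $(X^l)$ is a coupling of the $\mu^l$, and
$$M=\sum_l\omega^l\int xx^\top d\mu^l(x).$$

We call $U$ a *contraction* if $\|U\|\le1$. By (2.4), $F$ is homogeneous of degree two, monotone in $UU^\top$, and $2\bar c$-Lipschitz on contractions. In particular, if the range of $\hat U\in\mathrm{St}(d,k)$ contains the range of a contraction $U$, then $F(\hat U)\ge F(U)$. We may therefore let algorithms return rational contractions.

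**Definition 2.1.** Fix $n$ and $k$. A deterministic algorithm is *efficient* if, given an instance and $\epsilon>0$, it runs in time polynomial in the input length and $\bar c/\epsilon$. An *$\alpha$-approximation* for the RPRWB is an efficient algorithm that returns a contraction $U$ with $F(U)\ge\alpha R-\epsilon$.

The complexity bounds in [12] are also polynomial in $\bar c$ and $1/\epsilon$. In our algorithms, eigenvectors and square roots are computed to polynomially many bits. We absorb the resulting errors in $\epsilon$.

For the sharp lower bounds we need the following hypothesis. Identify a regular graph on $N$ vertices with its symmetric stochastic matrix $G$. For a vertex set $C$, put $\operatorname{vol}(C)=|C|/N$ and $e(C)=\frac1N\sum_{u,v\in C}G_{uv}$.

**Hypothesis 2.2 (Small-Set Expansion Hypothesis, SSEH [20]).** For every $\eta>0$ there is $\sigma>0$ such that it is NP-hard to distinguish the following cases.

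- YES: some $C$ with $\operatorname{vol}(C)=\sigma$ has $e(C)\ge(1-\eta)\sigma$.
- NO: every $C$ with $\operatorname{vol}(C)=\sigma$ has $e(C)\le\eta\sigma$.

## 3 The Relaxation Is Harder Than the Original Model

The results of this section do not use SSEH. All proofs are given in the appendices.

**Proposition 3.1.** *Fix $n$ and $k$. The value of the PRWB (2.1) within $\epsilon$, and an $\epsilon$-optimal $q$, can be computed with $O(md)+m(2+\bar c/\epsilon)^{O(nk)}$ arithmetic operations.*

**Theorem 3.2.** *Fix $k\ge2$ and $n=2$. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm computes the fixed-support RPRWB value within $\epsilon$, or finds an $\epsilon$-optimal subspace.*

**Remark 3.3.** The relaxation in [12] has two steps: it imposes a common subspace, and it exchanges the minimum over $q$ with the maximum over subspaces. In the instances of Theorem 3.2, the same $q$ is optimal for every subspace, so the exchange does not change the value. The hardness comes from the common subspace.

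## 4 The Partial Enumeration Algorithm

In this section we give one algorithm for both (2.2) and (2.3). On the Stiefel manifold, maximizing $F$ is equivalent to maximizing
$$H(U)=F(U)-\lambda\|U\|_F^2 .$$
We choose $\lambda\in[0,\bar c]$ and a subspace $S$ of bounded dimension such that
$$u^\top Vu\le\lambda\|u\|^2\qquad\text{for all }V\in\mathcal V,\ u\in S^\perp.\tag{4.1}$$
Then $H$ is concave once the component of $U$ in $S$ is fixed, so it can be maximized over all contractions. Passing from the Stiefel manifold to contractions causes a loss proportional to $\lambda$. To offset this loss, we also require that, for some $\gamma\in(0,1]$,
$$F(A)\ge\gamma k\lambda\qquad\text{for some contraction $A$ with columns in }S.\tag{4.2}$$

---
**Algorithm 1** The Partial Enumeration Algorithm

1. **Input:** an instance, $S$, $\lambda$, and $\epsilon\in(0,\bar c]$. Set $h=\epsilon/(24k\bar c)$.
2. Build an $h$-net $\mathcal A$ inside the set of $d\times k$ matrices with columns in $S$ and norm at most $1-2h$.
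3. Let $U_1$ maximize $F$ over $\mathcal A$.
4. For each $A\in\mathcal A$, maximize $H(A+B)$ to accuracy $\epsilon/2$ over all $B$ with columns in $S^\perp$ and $\|A+B\|\le1$.
5. Let $U_0$ be the matrix $A+B$ with the largest value of $H$ found. Set $U_2=U_0/\|U_0\|$, or $U_2=0$ if $U_0=0$.
6. **Output:** whichever of $U_1,U_2$ has the larger value of $F$.
---

**Lemma 4.1.** *Suppose that $\dim S$ is bounded and (4.1) holds. Then Algorithm 1 is efficient, and*
$$R\le k\lambda+\epsilon\qquad\text{or}\qquad F(U_2)\ge R-(k-1)\lambda-\epsilon.\tag{4.3}$$
*If (4.2) also holds, its output $U$ satisfies*
$$F(U)\ge\min\Big\{\gamma,\ \frac{k\gamma}{k\gamma+k-1}\Big\}R-2\epsilon.$$

For fixed support, $S$ will be spanned by $Y$ and the $k$ leading principal directions orthogonal to $Y$. For free support, $S$ will be a leading eigenspace of $M$.

## 5 Approximation Analysis

In this section we state the ratios of Algorithm 1 and the matching lower bounds. The first theorem concerns the fixed-support model.

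**Theorem 5.1.** *Fix $k\ge1$ and consider the fixed-support RPRWB.*

*(a) For every fixed $n$ there is a $\frac{k}{2k-1}$-approximation.*

*(b) Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For every $\alpha>\frac k{2k-1}$ and every sufficiently large fixed $n$, there is no $\alpha$-approximation, even for uniform masses and equal weights.*

The free-support result needs some notation. For a matrix $Z$ with $n$ rows, let $\mu_Z$ be the uniform measure on its rows and let $|Z|=\|Z\|_F/\sqrt n$. The *Wasserstein variance* of a random $Z\in\mathbb R^{n\times k}$ is
$$\operatorname{Var}_{\mathcal W}(Z)=\inf_{\nu\in\mathscr P_2(\mathbb R^k)}\mathbb E\,\mathcal W^2(\mu_Z,\nu).$$
Let $\Gamma\in\mathbb R^{n\times k}$ have independent standard Gaussian entries, and define
$$\gamma_{n,k}=\frac1k\min\big\{\operatorname{Var}_{\mathcal W}(A\Gamma):A\in\mathbb R^{n\times n},\ |A|=1\big\}\ \le\ 1.\tag{5.1}$$

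**Theorem 5.2.** *Fix $n$ and $k$, write $\gamma=\gamma_{n,k}$, and consider the free-support RPRWB with all masses $p^l_i=1/n$.*

*(a) There is an $\alpha$-approximation for every $\alpha<\min\{\gamma,\ k\gamma/(k\gamma+k-1)\}$.*

*(b) Assume SSEH and $\mathrm P\neq\mathrm{NP}$. There is no $\alpha$-approximation for any $\alpha>\gamma$.*

**Proposition 5.3.** *We have $\gamma_{2,1}=1-\frac2\pi$ and $\gamma_{3,1}=1-\frac9{4\pi}$. For fixed $k$, the constants $\gamma_{n,k}$ are positive and tend to zero as $n\to\infty$. For $k\ge3$, $\gamma_{n,k}=\Theta(n^{-2/k})$.*

The minimum in Theorem 5.2(a) equals $\gamma$ whenever $k\gamma\le1$. This gives the next corollary.

**Corollary 5.4.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Suppose that $k=1$, or that $n$ is sufficiently large in terms of $k$. Then the supremum of the achievable ratios in Theorem 5.2 is exactly $\gamma_{n,k}$.*

**Remark 5.5.** For $k=1$, fixing the support turns a problem that is hard to approximate into one that can be solved globally. Free support is also easy when the signal is strong. Let $S$ be spanned by a bounded number of leading eigenvectors of $M$, and let $\lambda$ be the next eigenvalue. If $k=1$ and $R>\lambda+\epsilon$, then (4.3) shows that Algorithm 1 is $\epsilon$-optimal, for arbitrary masses.

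## 6 Conclusion

We have shown that, for bounded supports, sharing one subspace turns the polynomially solvable PRWB into an NP-hard problem when $k\geq 2$. Under SSEH, the best ratio valid for all bounded fixed supports is $k/(2k-1)$, and the same algorithm attains a Gaussian threshold for free support. The exponents in our running times grow with $n$ and $k$, so these algorithms are not practical substitutes for the Riemannian methods. We have not determined the fixed-support threshold for each individual $n$ when $k\ge2$, or the free-support threshold when $k\gamma_{n,k}>1$. It would also be interesting to replace SSEH by $\mathrm P\ne\mathrm{NP}$.

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021. arXiv:2006.08012.

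[3] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[4] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

[5] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[6] V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.

[7] A. Deshpande, K. Varadarajan, M. Tulsiani and N. K. Vishnoi. Algorithms and hardness for subspace approximation. arXiv:0912.1403.

[8] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[9] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

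[11] S. B. Hopkins and J. Li. How hard is robust mean estimation? *COLT*, 2019. arXiv:1903.07870.

[12] M. Huang, S. Ma and L. Lai. Projection robust Wasserstein barycenters. *ICML*, 2021. arXiv:2102.03390.

[13] M. Huang, S. Ma and L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. *ICML*, 2021.

[14] Z. Izzo, S. Silwal and S. Zhou. Dimensionality reduction for Wasserstein barycenter. *NeurIPS*, 2021.

[15] B. Jiang and Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. *NeurIPS*, 2023.

[16] M. Ledoux and J.-X. Zhu. On optimal matching of Gaussian samples III. *Probab. Math. Statist.*, 2021.

[17] T. Lin, C. Fan, N. Ho, M. Cuturi and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. *NeurIPS*, 2020.

[18] F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

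[19] A. Peregudin. Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148, 2026.

[20] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[21] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[22] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Programming*, 1992.

[23] J. Wang, M. Boedihardjo and Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. *ICML*, 2025.

## A Proofs of Proposition 3.1 and Theorem 3.2

**Proof of Proposition 3.1.** Let the columns of $O_l$ be an orthonormal basis of the span of the vectors $x^l_i-y_j$. There are at most $2n$ columns. We claim that
$$\mathcal P_k^2(\mu^l,\nu_q)=\max_{\|Q\|\le1}\ \min_{\pi\in\Pi(p^l,q)}\sum_{i,j}\pi_{ij}\|Q^\top O_l^\top(x^l_i-y_j)\|^2,$$
where $Q$ has $k$ columns and $\Pi(p^l,q)$ is the set of transport plans. Every $U\in\mathrm{St}(d,k)$ gives a contraction $Q=O_l^\top U$ with the same costs. Conversely, $O_lQ$ is a contraction, so some element of $\mathrm{St}(d,k)$ has costs at least as large. This proves the claim.

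The inner minimum is $2\bar c$-Lipschitz in $Q$, and $\bar c$-Lipschitz in $q$ for the $\ell_1$ norm. After computing the coordinates $O_l^\top(x_i^l-y_j)$ in $O(md)$ operations, it suffices to search nets of mesh $O(\epsilon/\bar c)$ for $q$ and, separately for each $l$, for $Q$. ∎

**Proof of Theorem 3.2.** We reduce from positive 1-in-3-SAT, which is NP-complete [21]. The input is a family of triples covering $[N]$. The question is whether some $w\in\{0,1\}^N$ has sum one on every triple.

Let $d=N+k$, with coordinates $0,\dots,d-1$. Put $y=e_0+\dots+e_N$ and $Y=\{y,-y\}$. For a rank-$k$ orthogonal projector $P$, let $z=Py$ and
$$\Phi(P)=(1-P_{00})+\sum_{i=1}^N(|z_i|-z_i)+\sum_{i>N}|z_i|+\sum_{\text{triples }\{i,j,h\}}|z_i+z_j+z_h-z_0|.$$
Every term is nonnegative. We can write $\Phi(P)=1-\operatorname{tr}(PD)+\sum_{j=1}^s|b_j^\top Py|$, with a symmetric matrix $D$ and vectors $b_j$ whose entries are bounded.

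*The instance.* Let $m=2d+s$. For a polynomially large integer $K$, a matrix square root gives vectors $a_1,\dots,a_d$ with
$$2\sum_ja_ja_j^\top=KI+2D-\sum_jb_jb_j^\top-m\,yy^\top.$$
The input measures are $\delta_{a_j}$, $\delta_{-a_j}$ and $\frac12(\delta_{b_j}+\delta_{-b_j})$, with equal weights. The instance is invariant under $x\mapsto-x$, and the objective is convex in $q$. Hence $q=(\frac12,\frac12)$ is optimal for every $P=UU^\top$.

The projected cost of $\delta_{\pm a}$ is $\|Pa\|^2+\|Py\|^2$. The projected cost of $\frac12(\delta_b+\delta_{-b})$ is $\|Pb\|^2+\|Py\|^2-2|b^\top Py|$. Summing gives
$$mF(U)=Kk+2-2\Phi(P).$$

*Completeness.* Given a solution $w$, let $P$ project onto the span of $e_0$, $\sum_iw_ie_i$, and $k-2$ of the vectors $e_i$ with $i>N$. Then $z=e_0+\sum_iw_ie_i$ and $\Phi(P)=0$.

*Soundness.* Let $\theta=1/(100N)$ and $\tau=\theta^2/(N+1)$, and suppose $\Phi(P)\le\tau$. Since $\|Pe_0-e_0\|^2=1-P_{00}\le\tau$, we have $|z_0-1|=|\langle Pe_0-e_0,y\rangle|\le\theta$. Moreover, $z_i\ge-\theta$ for $i\in[N]$, and the sum of $z$ over each triple is within $2\theta$ of one. Hence $z_i\in[-\theta,1+4\theta]$ and $z_i(1-z_i)\ge-5\theta$ for $0\le i\le N$.

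Because $P$ is a projector, $\langle z,y\rangle=\|z\|^2$. This gives
$$\sum_{i=0}^Nz_i(1-z_i)=\sum_{i>N}z_i^2\le\theta.$$
Each term on the left is therefore at most $(5N+1)\theta\le0.06$, so each $z_i$ is within $0.1$ of $0$ or $1$. After rounding, every triple has an integer sum within $0.3+2\theta<1$ of one. Thus rounding gives a solution.

The values of $R$ in the two cases differ by at least $2\tau/m$, and $\bar c$ is polynomially bounded. Half of this gap survives rounding the $a_j$ to rationals of inverse polynomial precision. Since $F$ can be evaluated in polynomial time, an $\epsilon$-optimal subspace would also reveal the value. ∎

## B Proofs of Lemma 4.1 and Theorem 5.1(a)

**Proof of Lemma 4.1.** Fix $A\in\mathcal A$. By (2.4) and (4.1), the function
$$B\mapsto H(A+B)=\min_{V\in\mathcal V}\operatorname{tr}\big((A+B)^\top(V-\lambda I)(A+B)\big)$$
is a minimum of concave quadratics on the matrices with columns in $S^\perp$. Hence it is concave. The feasible set in Step 4 is convex, and lies between the Frobenius balls of radii $h$ and $\sqrt k$ about zero. The ellipsoid method maximizes a concave function given by a value oracle over such a body in polynomial time [10, Theorem 4.3.13]. Since $|\mathcal A|=O(1/h)^{k\dim S}$, the algorithm is efficient.

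Let $U^*=A^*+B^*\in\mathrm{St}(d,k)$ be optimal, decomposed along $S\oplus S^\perp$. Choose $A\in\mathcal A$ within $h$ of $(1-2h)A^*$. Then $A+(1-2h)B^*$ is a contraction within $3h$ of $U^*$. As $H$ is $4k\bar c$-Lipschitz on contractions,
$$H(U_0)\ge H(U^*)-\epsilon=R-k\lambda-\epsilon.$$
If $R>k\lambda+\epsilon$, then $H(U_0)>0$, and homogeneity gives $H(U_2)\ge H(U_0)$. Since $\|U_2\|_F\ge\|U_2\|=1$, we get $F(U_2)\ge H(U_0)+\lambda$. This proves (4.3).

Every contraction with columns in $S$ is within $3h$ of $\mathcal A$. So (4.2) gives $\gamma k\lambda\le F(U)+\epsilon$. In the first case of (4.3), it follows that $\gamma R\le F(U)+2\epsilon$. In the second case,
$$R\le(F(U)+\epsilon)\Big(1+\frac{k-1}{k\gamma}\Big).\qquad∎$$

**Proof of Theorem 5.1(a).** Translate one input point to the origin, so that $\operatorname{tr}M\le\bar c$. If $d<n+k$, take $S=\mathbb R^d$ and $\lambda=0$.

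Otherwise, let $v_1,\dots,v_k$ be leading eigenvectors of the compression of $M$ to $Y^\perp$, and let $\lambda$ be the $k$-th eigenvalue. Take $S=\operatorname{span}(Y,v_1,\dots,v_k)$. For $u\perp Y$ we have $u^\top Vu=u^\top Mu$ for every $V\in\mathcal V$. This gives (4.1), and it also gives $F([v_1,\dots,v_k])\ge k\lambda$.

In both cases Lemma 4.1 applies with $\gamma=1$. ∎

## C Proof of Theorem 5.2(a)

We first record two properties of the Wasserstein variance. Since $\mathcal W(\mu_Z,\mu_{Z'})\le|Z-Z'|$, Minkowski's inequality gives
$$\big|\operatorname{Var}_{\mathcal W}(Z)^{1/2}-\operatorname{Var}_{\mathcal W}(Z')^{1/2}\big|\le(\mathbb E|Z-Z'|^2)^{1/2}.\tag{C.1}$$
For $\nu$ with second moment one, let
$$h_\nu(Z)=\max_{\pi\in\Pi(\mu_Z,\nu)}\int\langle z,y\rangle\,d\pi(z,y).$$
This function is positively homogeneous. It is 1-Lipschitz for $|\cdot|$ by Cauchy–Schwarz, and it is nonnegative if $\nu$ is centered. The squared distance from $\mu_Z$ to the dilation of $\nu$ by $t\ge0$ is $|Z|^2-2th_\nu(Z)+t^2$. Optimizing over $t$ and $\nu$ yields
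$$\operatorname{Var}_{\mathcal W}(Z)=\mathbb E|Z|^2-\Big(\sup_\nu\mathbb Eh_\nu(Z)\Big)^2\ \ge\ \mathbb E|Z|^2-(\mathbb E|Z|)^2.\tag{C.2}$$

The next lemma verifies (4.2).

**Lemma C.1.** *For every $\gamma'<\gamma_{n,k}$ there is $L=L(n,k,\gamma')$ with the following property. If $\dim S=L$ and $u^\top Mu\ge\lambda\|u\|^2$ on $S$, then some contraction $A$ with columns in $S$ has $F(A)\ge\gamma'k\lambda$.*

*Proof.* We may assume $\lambda>0$. Whitening $M$ on $S$ gives a contraction $T\in\mathbb R^{d\times L}$ with columns in $S$ and $T^\top MT=\lambda I$. Let $C_l\in\mathbb R^{n\times L}$ have rows $(x^l_i)^\top T/\sqrt\lambda$. Then $\sum_l\omega^l|C_l|^2=L$, and $\sum_l\omega^l|C_lQ|^2=\|Q\|_F^2$ for all $Q\in\mathbb R^{L\times k}$. By (C.2),
$$F(TQ)=\lambda\Big(\|Q\|_F^2-\big(\sup_\nu\phi_\nu(Q)\big)^2\Big),\qquad \phi_\nu(Q)=\sum_l\omega^lh_\nu(C_lQ).$$
Each $\phi_\nu$ is 1-Lipschitz for the Frobenius norm.

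Let $Q$ have independent $\mathcal N(0,1/L)$ entries, and put $\beta=\sqrt{k(1-\gamma_{n,k})}$. The matrix $C_lQ$ has the law of $(C_lC_l^\top/L)^{1/2}\Gamma$. By (5.1) and (C.2), $\mathbb Eh_\nu(C_lQ)\le\beta|C_l|/\sqrt L$. Hence $\mathbb E\phi_\nu(Q)\le\beta$. The Gaussian Poincaré inequality gives $\operatorname{Var}\phi_\nu(Q)\le1/L$.

Fix $\theta\in(0,1)$. By the Arzelà–Ascoli theorem on the unit sphere of $\mathbb R^{n\times k}$, there are $\nu_1,\dots,\nu_J$, with $J=J(n,k,\theta)$, such that every $\nu$ has an index $j$ with $|h_\nu(Z)-h_{\nu_j}(Z)|\le\theta|Z|$ for all $Z$. By Chebyshev's inequality, with probability at least $1-J/(L\theta^2)$,
$$\sup_\nu\phi_\nu(Q)\le\beta+\theta+\theta\|Q\|_F.$$
Also $Q^\top Q\to I$ in probability as $L\to\infty$. So for $L$ large in terms of $n,k,\theta$, some $Q$ satisfies both the last inequality and $\|Q^\top Q-I\|\le\theta$. Then $A=TQ/\sqrt{1+\theta}$ is a contraction, and
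$$F(A)\ge\frac{\lambda}{1+\theta}\Big(k(1-\theta)-(\beta+\theta+\theta\sqrt{2k})^2\Big).$$
This is at least $\gamma'k\lambda$ for small $\theta$. ∎

We now prove Theorem 5.2(a). Translate one input point to the origin. Fix $\gamma'\in(0,\gamma_{n,k})$ and take $L$ from Lemma C.1. If $d<L$, use $S=\mathbb R^d$ and $\lambda=0$. Otherwise let $S$ be spanned by $L$ leading eigenvectors of $M$, and let $\lambda$ be the $L$-th eigenvalue. Since $V\preceq M$ for all $V\in\mathcal V$, condition (4.1) holds. Lemma C.1 gives (4.2) with $\gamma'$. Apply Lemma 4.1 with $\gamma'$ close to $\gamma_{n,k}$. ∎

## D Proof of Proposition 5.3

Let $k=1$, and let $Z\in\mathbb R^n$ be a centered Gaussian vector with $\mathbb E\|Z\|^2=n$. Barycenters on the line average quantile functions, so
$$\operatorname{Var}_{\mathcal W}(Z)=1-\tfrac1n\|\mathbb E\operatorname{sort}(Z)\|^2.$$
For $n\in\{2,3\}$, the symmetry $Z\mapsto-Z$ gives $\|\mathbb E\operatorname{sort}(Z)\|^2=r^2/2$, where $r=\mathbb E(\max_iZ_i-\min_iZ_i)$. Also $\sum_{i<j}\mathbb E(Z_i-Z_j)^2\le n^2$.

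For $n=2$, we get $r=\mathbb E|Z_1-Z_2|\le2\sqrt{2/\pi}$. For $n=3$, Cauchy–Schwarz gives $r=\frac12\sum_{i<j}\mathbb E|Z_i-Z_j|\le\frac12\sqrt{54/\pi}$. Both bounds are attained when $Z$ is isotropic on the hyperplane $\sum_iZ_i=0$. This proves the two exact values.

For general $k$, put
$$\epsilon_n^2=\mathbb E\,\mathcal W^2(\mu_\Gamma,\mathcal N(0,I_k)).\tag{D.1}$$
Taking $A=I$ in (5.1) gives $\gamma_{n,k}\le\epsilon_n^2/k$. It is known that $\epsilon_n\to0$ [9], and that $\epsilon_n^2=O(n^{-2/k})$ for $k\ge3$ [16].

For the lower bound, let $Z,Z'$ be independent copies of $A\Gamma$, with $|A|=1$. Row $i$ of $Z$ has law $\mathcal N(0,s_i^2I_k)$, where $\sum_is_i^2=n$. If $s_i>0$, its density is at most $s_i^{-k}$. So with probability at least $1/2$ it lies at distance at least $c_ks_in^{-1/k}$ from all rows of $Z'$, for a constant $c_k>0$. Therefore
$$4\operatorname{Var}_{\mathcal W}(Z)\ge\mathbb E\,\mathcal W^2(\mu_Z,\mu_{Z'})\ge\tfrac12c_k^2n^{-2/k}.\qquad∎$$

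## E Hardness of Finding a Non-Gaussian Projection

Both lower bounds rest on the lemma of this section. A *source* is a symmetric random vector $\xi$, uniform on a given finite list of vectors in $\mathbb Q^D$, with $\mathbb E\xi\xi^\top\preceq I$.

- A source is *$\kappa$-sparse* if there is $U_\star\in\mathrm{St}(D,k)$ such that every coordinate $f$ of $U_\star^\top\xi$ has $\mathbb Ef^2\ge1-\kappa$ and $\mathbb E|f|\le\kappa$.
- A contraction $U\in\mathbb R^{D\times k}$ is *$\kappa$-Gaussian* if the law of $U^\top\xi$ is within $\mathcal W$-distance $\kappa$ of the centered Gaussian with the same covariance.

**Lemma E.1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and fix $k$ and $\kappa\in(0,1)$. No polynomial-time algorithm finds, for every $\kappa$-sparse source, a contraction that is not $\kappa$-Gaussian.*

The embedding and averaging below follow [5, 11]. Step 4 is Steurer's local Cheeger argument (see [11, Lemma 2.3]). Step 5 uses the standard device of removing non-expanding sets one at a time.

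*Proof.* Suppose such an algorithm exists. We use it to decide the problem in Hypothesis 2.2.

**Step 1: constants.** There is $\tau\in(0,1)$, depending only on $k$ and $\kappa$, with the following property. Let $T\geq1$ be an integer, and let $\zeta\in\mathbb R^k$ be symmetric with
$$\mathbb E\zeta_i^2\le1,\qquad\mathbb E\big[\zeta_i^2\mathbf 1\{|\zeta_i|>\tau\sqrt T\}\big]\le\tau\qquad(i\in[k]).\tag{E.1}$$
Then $T^{-1/2}$ times the sum of $T$ independent copies of $\zeta$ is within $\mathcal W$-distance $\kappa/k$ of the Gaussian with the same covariance.

Indeed, otherwise take counterexamples with $\tau\to0$ whose covariances converge. They satisfy the Lindeberg condition, so the normalized sums converge weakly to a Gaussian. Their second moments converge too. Hence they converge in $\mathcal W$, a contradiction.

Put $\theta=\kappa^2/100$ and $K=1+8/(\tau^4\theta)$. Choose $\eta\le\theta$ with $2K^2\eta<\tau^4\theta/32$, and take $\sigma$ from SSEH. We have $\sigma\le\eta$, since otherwise averaging over random sets shows that all NO instances have bounded size. Thus $T=\lceil\theta/\sigma\rceil$ satisfies $\theta\le T\sigma\le2\theta$. We may assume $\sigma N\ge2$.

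Below, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability measure on the vertices. Steps 2–4 concern a YES instance.

**Step 2: the source.** Let $B$ be a vertex set with $\operatorname{vol}(B)<\theta\sigma$. Let $G_B$ be $G$ with the rows and columns in $B$ set to zero. Choose $c\in[1-\theta,1]$ with $c\sqrt{N/T}$ rational, and put $x_v=c\sqrt N\,G_Be_v$. With independent uniform vertices $v_t$ and signs $s_t$, define
$$\xi'=T^{-1/2}\sum_{t=1}^Ts_tx_{v_t}.$$
Its covariance is $c^2G_B^2\preceq I$. Let $\xi\in\mathbb R^{kN}$ consist of $k$ independent copies of $\xi'$. This is a source with a list of length $(2N)^{Tk}$, which is polynomial in $N$.

For $u\in\mathbb R^N$ with $\|u\|\le1$, the function $f(v)=u^\top x_v$ has the form
$$f=c\,G_Bw,\qquad w=\sqrt N\,u,\qquad\|f\|_2\le\|w\|_2\le1.\tag{E.2}$$
Let $C_0$ be the set in the YES case, and take $w=\mathbf 1_{C_0}/\sqrt\sigma$. Then
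$$\langle w,f\rangle\ge c\,\frac{e(C_0)-2\operatorname{vol}(B)}{\sigma}\ge1-4\theta.$$
Hence $\|f-w\|_2^2\le8\theta$ and $\mathbb E(u^\top\xi')^2=\|f\|_2^2\ge1-8\theta$. Splitting $f=w+(f-w)$ gives
$$\mathbb E|u^\top\xi'|\le\sqrt T\|w\|_1+\|f-w\|_2\le\sqrt{2\theta}+\sqrt{8\theta}\le\kappa.$$
Placing $u$ in each of the $k$ blocks shows that $\xi$ is $\kappa$-sparse.

**Step 3: a function with a heavy tail.** The algorithm returns a contraction $U$ that is not $\kappa$-Gaussian. Split it into blocks $U_1,\dots,U_k\in\mathbb R^{N\times k}$. If every $\zeta=s_1U_j^\top x_{v_1}$ satisfied (E.1), then $U^\top\xi$ would be a sum of $k$ independent vectors, each within $\kappa/k$ of its Gaussian. This would make $U$ $\kappa$-Gaussian.

So one of the $k^2$ block columns gives $f$ and $w$ as in (E.2) such that $g=|f|\mathbf 1\{|f|>\tau\sqrt T\}$ satisfies $\|g\|_2^2>\tau$. We have $\|g\|_1\le1/(\tau\sqrt T)$ and
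$$\tau<\langle|f|,g\rangle\le\langle|w|,G_Bg\rangle\le\|G_Bg\|_2.$$
The nonnegative function $\phi=g+G_Bg$ vanishes on $B$ and satisfies
$$\|\phi\|_2\le2,\qquad\|\phi\|_1\le\frac2{\tau\sqrt T},\qquad\langle\phi,G\phi\rangle\ge2\|G_Bg\|_2^2\ge2\tau^2.$$

**Step 4: a non-expanding set.** Let $t=\tau^2/(2\|\phi\|_1)$ and $\psi=(\phi-t)_+$. Since $\psi(u)\psi(v)\ge\phi(u)\phi(v)-t\phi(u)-t\phi(v)$, we have $\langle\psi,G\psi\rangle\ge\tau^2$. By Markov's inequality, the support of $\psi$ has volume at most
$$\frac{\|\phi\|_1}t\le\frac8{\tau^4T}\le(K-1)\sigma.$$
Draw an edge $(u,v)$ with probability $G_{uv}/N$. Let $a$ and $b$ be the minimum and maximum of $\psi(u),\psi(v)$. Then $\tau^4\le\mathbb Ea^2\,\mathbb Eb^2\le8\,\mathbb Ea^2$. Therefore
$$\int_0^\infty e(\{\psi^2>s\})\,ds=\mathbb Ea^2\ge\frac{\tau^4}8,\qquad\int_0^\infty\operatorname{vol}(\{\psi^2>s\})\,ds\le4.$$
Scanning the level sets of $\psi$, we find a nonempty set $C$, disjoint from $B$, with $\operatorname{vol}(C)\le(K-1)\sigma$ and $e(C)\ge\frac{\tau^4}{32}\operatorname{vol}(C)$.

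**Step 5: the decision.** Start with $B=\emptyset$. While $\operatorname{vol}(B)<\theta\sigma$, run Steps 2–4 and add $C$ to $B$. The function $e$ is superadditive on disjoint sets. On a YES instance we therefore obtain, after at most $N$ rounds, a set with
$$\operatorname{vol}(B)\le K\sigma,\qquad e(B)\ge\tau^4\theta\sigma/32>2K^2\eta\sigma.\tag{E.3}$$
A NO instance has no such set. If $\operatorname{vol}(B)\le\sigma$, enlarging $B$ shows that $e(B)\le\eta\sigma$. Otherwise, a random subset of $B$ of volume $\sigma$ contains each pair of vertices of $B$ with probability at least $1/(2K^2)$, so $e(B)\le2K^2\eta\sigma$.

We run the procedure with a polynomial time limit and accept exactly when it produces a set satisfying (E.3). This decides an NP-hard problem in polynomial time. ∎

## F Proofs of Theorem 5.1(b) and Theorem 5.2(b)

For Theorem 5.1(b), the support will be a fine net of the exterior of an elongated ellipsoid. Fix $\theta\in(0,1)$ and let
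$$\Theta=\operatorname{diag}(1,\theta,\dots,\theta)\in\mathbb R^{k\times k},\qquad r=\theta^{-3}+\sqrt k/\theta.$$
Choose a finite set $Y_0\subset\mathbb Q^k$ with two properties:

- every $y\in Y_0$ has $\|\Theta y\|\ge\sqrt k$ and $\|y\|\le r+1$;
- every $z$ with $\|\Theta z\|\ge\sqrt k$ and $\|z\|\le r$ is within $\theta$ of $Y_0$.

The next lemma shows that Gaussian data have cost at most about $k$ against every projection of this set.

**Lemma F.1.** *Let $A\in\mathbb R^{k\times k}$ be a contraction, and let $g$ be a centered Gaussian vector in $\mathbb R^k$ with covariance at most $I$. Then*
$$\big(\mathbb E\operatorname{dist}^2(g,A^\top Y_0)\big)^{1/2}\le\sqrt k+(k+2)\theta.$$

*Proof.* Let $J=A^\top\Theta^{-1}$. Let $s$ be its smallest singular value, and let $v$ be a unit vector with $\|Jv\|=s$. Note that $s\le\|Je_1\|\le1$. The point $\sqrt k\,\Theta^{-1}v$ is within $\theta$ of $Y_0$, so
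$$\operatorname{dist}(x,A^\top Y_0)\le\|x\|+s\sqrt k+\theta\qquad\text{for all }x.\tag{F.1}$$
If $s\le\theta$, the claim follows from $\mathbb E\|g\|^2\le k$.

Suppose $s>\theta$, and let $\|x\|\le1/\theta$. Choose the sign so that $z=\Theta^{-1}(J^{-1}x\pm\sqrt k\,v)$ satisfies $\|\Theta z\|\ge\sqrt k$. Then $\|z\|\le r$ and $\|A^\top z-x\|=s\sqrt k$. Hence $\operatorname{dist}(x,A^\top Y_0)\le\sqrt k+\theta$. Using (F.1) when $\|x\|>1/\theta$, we get
$$\operatorname{dist}(x,A^\top Y_0)\le\sqrt k+\theta+\theta\|x\|^2\qquad\text{for all }x.$$
The claim now follows from $\mathbb E\|g\|^4\le(k+1)^2$. ∎

**Proof of Theorem 5.1(b).** Given $\alpha>k/(2k-1)$, choose a small rational $\theta$ such that
$$\alpha(2k-1-4k\theta)-\theta>\big(\sqrt k+(k+4)\theta\big)^2.\tag{F.2}$$
Put $\kappa=\theta/(r+1)$. Let $n\ge|Y_0|$ be large enough that $\epsilon_n\le\theta$, with $\epsilon_n$ from (D.1).

Given a $\kappa$-sparse source $\xi$, we build an instance in $\mathbb R^k\oplus\mathbb R^D$. The support is $Y=Y_0\times\{0\}$, with points repeated to reach size $n$. For every $n$-tuple $(\xi_1,\dots,\xi_n)$ from the list of $\xi$, there is one input measure, uniform on the points $(0,\xi_i)$. The weights are equal. Both $m$ and $\bar c$ are polynomial in the size of the source.

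Write a contraction as $U=\binom AB$ with $A\in\mathbb R^{k\times k}$. It maps the support to $A^\top Y_0$ and the atoms to $B^\top\xi_i$.

*The optimum is at least about $2k-1$.* Take $A=\Theta$ and $B=U_\star(I-\Theta^2)^{1/2}$, so that $U^\top U=I$. The vector $\zeta=B^\top\xi$ satisfies
$$\mathbb E\|\zeta\|^2\ge(k-1)(1-\theta^2)(1-\kappa),\qquad\mathbb E\|\zeta\|\le k\kappa.$$
For $y\in Y_0$ we have $\|\zeta-\Theta y\|^2\ge k+\|\zeta\|^2-2(r+1)\|\zeta\|$. Therefore
$$R\ge\mathbb E\operatorname{dist}^2(\zeta,\Theta Y_0)\ge2k-1-4k\theta.$$

*Gaussian projections give at most about $k$.* Let $U$ be any contraction whose block $B$ is $\kappa$-Gaussian. Let $g$ be the corresponding Gaussian vector. Its covariance is at most $I$, so it is a 1-Lipschitz image of a standard Gaussian.

Let $\nu$ be the law of a nearest point of $A^\top Y_0$ to $g$. This is a feasible projected barycenter. Couple the vectors $B^\top\xi_i$ optimally and independently with copies $g_i$ of $g$. Apply the triangle and Minkowski inequalities, passing through the empirical measure of the $g_i$ and then the law of $g$. With Lemma F.1 we obtain
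$$\sqrt{F(U)}\le\kappa+\epsilon_n+\big(\mathbb E\operatorname{dist}^2(g,A^\top Y_0)\big)^{1/2}\le\sqrt k+(k+4)\theta.$$

By (F.2), an $\alpha$-approximation run with $\epsilon=\theta$ returns a block $B$ that is not $\kappa$-Gaussian. This contradicts Lemma E.1. ∎

**Proof of Theorem 5.2(b).** Let $\kappa>0$ be small and rational. By (5.1) and (C.1), there is $A\in\mathbb Q^{n\times n}$ with $1-\kappa\le|A|^2\le1$ and $\operatorname{Var}_{\mathcal W}(A\Gamma)\le k\gamma+\kappa$.

Given a $\kappa$-sparse source $\xi$, let $\Xi\in\mathbb R^{n\times D}$ have independent rows distributed as $\xi$. The input measures are the $\mu_{A\Xi}$, one for each $n$-tuple from the list, with equal weights. Both $m$ and $\bar c$ are polynomial, and $F(U)=\operatorname{Var}_{\mathcal W}(A\Xi U)$.

The rows of $\Xi$ are independent and centered, so $\mathbb E|A\Xi U_\star|^2=|A|^2\,\mathbb E\|U_\star^\top\xi\|^2\ge k(1-\kappa)^2$. Also $\mathbb E|A\Xi U_\star|\le\mathbb E\|\Xi U_\star\|_F\le nk\kappa$. By (C.2),
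$$R\ge k(1-\kappa)^2-(nk\kappa)^2.$$

Now let $U$ be $\kappa$-Gaussian, and let $\Sigma\preceq I$ be the covariance of $U^\top\xi$. Couple $\Xi U$ with $\Gamma\Sigma^{1/2}$ optimally, row by row. The difference has independent centered rows, so $\mathbb E|A(\Xi U-\Gamma\Sigma^{1/2})|^2\le\kappa^2$. Applying the 1-Lipschitz map $\Sigma^{1/2}$ to all rows cannot increase the Wasserstein variance. By (C.1),
$$\sqrt{F(U)}\le\sqrt{k\gamma+\kappa}+\kappa.$$

If $\alpha>\gamma$ and $\kappa$ is small enough, then $\alpha R-\kappa$ exceeds the square of this bound. An $\alpha$-approximation run with $\epsilon=\kappa$ would thus return a contraction that is not $\kappa$-Gaussian, contradicting Lemma E.1. ∎
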